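# Sharp Safety Guarantees for Constraint-Adaptive Policy Switching

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-adaptive policy switching (CAPS) accepts an action when its optimal cost-to-go fits in the unspent budget. Chemingui et al. proved that such a rule exceeds a feasible budget by at most $n\epsilon$ in expectation over $n$ steps, where $\epsilon$ bounds the spread of optimal costs among the successors of a state-action pair. We show that the true worst case is $\epsilon\sqrt{n/(2\pi)}$, up to an additive $O(\epsilon)$ that does not grow with $n$. We also bound every nondecreasing convex function of the realized excess. We then assume only that the successors' optimal costs have variance at most $\sigma^2$, which allows rare transitions to very costly states. The worst case becomes $\gamma\sigma\sqrt n+O(\sigma)$, where $\gamma=0.9241\ldots$ is the maximizer of Dawson's integral. This result rests on a sharp maximal inequality for martingales. Both lower bounds are attained by CAPS itself with two policies.

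## 1 Introduction

An agent trained by offline safe reinforcement learning may learn its cost budget only at deployment. CAPS (Chemingui et al. 2025) handles this with a run-time filter. It discards a candidate action if that action, followed by the cheapest continuation, would exceed the unspent budget in expectation. If every candidate is discarded, it takes the cheapest action.

In a stochastic environment this filter does not enforce the budget exactly. After a lucky transition the agent may spend its savings, but after an unlucky one it may be unable to recover the loss. The main theorem of Chemingui et al. bounds the resulting *overshoot* of expected cost by $n\epsilon$. That bound is linear in the horizon. It also depends on a worst-case spread $\epsilon$, which one improbable transition can make arbitrarily large.

This paper removes both limitations without changing the decision rule. For $1000$ steps and a feasible budget, the guarantee improves from $1000\epsilon$ to $12.66\epsilon$, and CAPS can overshoot by more than $12.35\epsilon$.

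**Contributions.** We determine the worst-case overshoot up to an additive term independent of the horizon.

- Under the original assumptions, the overshoot is at most $\epsilon\sqrt{(n+\ln n)/(2\pi)}$, and the realized excess is dominated by a folded Gaussian in increasing convex order (Theorem 1).
- Under a variance bound alone, the overshoot is at most $\gamma\sigma\sqrt{n-1}$ (Theorem 2).
- Finite MDPs match both results, for every initial gap between optimal cost and budget. We also find the order of the overshoot for small budgets (Theorem 3).

## 2 Problem Setup

We use the model of Chemingui et al. An MDP has transition kernel $P$, bounded state costs $c(s)\ge0$, and time steps $0,\dots,T$. Its cost-optimal value functions satisfy $Q^c_T(s,a)=c(s)$ and

$$Q^c_t(s,a)=c(s)+\sum_{s'}P(s,a,s')V^c_{t+1}(s'),\qquad V^c_t(s)=\min_aQ^c_t(s,a).$$

Fix a threshold $\kappa$, a time $t<T$, a state $s$, and the cost $c_{<t}$ already incurred. Write $y^+=\max\{y,0\}$, $y^-=(-y)^+$, and

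$$n=T-t,\qquad b=\kappa-c_{<t},\qquad v=V^c_t(s),\qquad x=(v-b)^+.$$

Let $C$ be the cost that a policy $\pi$ incurs from time $t$ through time $T$, and let $V^{\pi,c}_t(s)=\mathbb EC$. Policies may be randomized and history dependent. The overshoot is $V^{\pi,c}_t(s)-\max\{v,b\}$, and the earlier theorem states that

$$V^{\pi,c}_t(s)\le\max\{v,b\}+n\epsilon.\tag{1}$$

Throughout, $G$ is a standard normal variable, independent of everything else.

## 3 Related Work

**Filtering by the Unspent Budget.** To our knowledge, (1) is the best earlier bound for this class of policies. Brahmanage and Kumar (2026) observe that tracking the exact unspent budget is safe in deterministic MDPs but need not be safe in stochastic ones. Kwon et al. (2026) analyze a related filter with a learned model, and their bounds are in terms of Bellman and prediction errors. We quantify the loss that remains even with an exact critic.

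**Other Budget Updates.** Brahmanage and Kumar (2026) satisfy a feasible expected-cost constraint exactly by replacing the unspent budget with a quantity updated through the critic. ProSh (Hamel-De le Court et al. 2025) also carries a reallocated budget in the state. These are different decision rules, and their guarantees do not apply to CAPS.

**Martingale Inequalities.** Our reduction produces the recursion of Lindley (1952). Dubins and Schwarz (1988) proved $\mathbb E\max_{k\le m}M_k\le(\mathbb EM_m^2)^{1/2}$ for martingales started at zero. Together with the reduction, this already gives order $\sqrt n$, but neither optimal constant.

For Theorem 1 we iterate a log-concavity estimate of Bardet et al. (2018), converting it to convex order by the crossing argument of Karlin and Novikoff (1963); see also Hargé (2004). For Theorem 2 we use Burkholder's special-function method (see Osękowski 2012), quadratic majorants as in Scarf (1958), and a two-atom motion like that of the parabolic martingale (Émery 1989). The number $\sqrt2\gamma\approx1.3069$ is known from other problems, including anytime regret with two experts (Harvey et al. 2020). We know of no earlier source for our special function or for Corollary 1.

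## 4 Policy Switching as a Reflected Martingale

CAPS draws its candidate actions from a set of policies that includes a reward-optimal policy $\pi^r$ and a cost-optimal policy $\pi^c$. Among the candidates with $Q^c_t(s,a)\le\kappa-c_{<t}$, it maximizes the reward Q-function. If there are none, it minimizes $Q^c_t$. It therefore satisfies the following condition of Chemingui et al.

**Assumption 1 ($\kappa$-admissibility).** At every time $j$, the current state $s'$ and the chosen action $a$ satisfy $Q^c_j(s',a)\le\max\{V^c_j(s'),\kappa-c_{<j}\}$.

Let $s_k,a_k$ be the state and action at time $t+k$, and let $\mathcal F_k$ be the history through $a_k$. Define the projected excess $X_k$, its positive part $Z_k$, and the transition noise $\xi_{k+1}$ by

$$X_k=\sum_{j<k}c(s_j)+V^c_{t+k}(s_k)-b,\qquad Z_k=X_k^+,$$

$$\xi_{k+1}=c(s_k)+V^c_{t+k+1}(s_{k+1})-Q^c_{t+k}(s_k,a_k).$$

Then $Z_0=x$, $X_n=C-b$, and $\mathbb E[\xi_{k+1}\mid\mathcal F_k]=0$.

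**Lemma 1.** *Under Assumption 1, $X_{k+1}\le X_k^++\xi_{k+1}$. Consequently,*

$$0\le Z_{k+1}\le(Z_k+\xi_{k+1})^+,\tag{2}$$

$$V^{\pi,c}_t(s)\le b+\mathbb EZ_{n-1}\le\max\{v,b\}+(n-1)b^+.\tag{3}$$

**Proof.** We have $X_{k+1}-\xi_{k+1}=\sum_{j<k}c(s_j)+Q^c_{t+k}(s_k,a_k)-b$, which is at most $\max\{X_k,0\}$ by admissibility. This gives (2) and $\mathbb EX_{k+1}\le\mathbb EZ_k$. Taking $k=n-1$ gives the first inequality in (3).

Costs are nonnegative, so $X_{k+1}\ge-b$ and hence $Z_{k+1}\le X_{k+1}+b^+$. Thus $\mathbb EZ_{k+1}\le\mathbb EZ_k+b^+$, which gives the second inequality. $\square$

## 5 Safety Guarantees

We begin with the hypothesis under which (1) was proved.

**Assumption 2 (optimal-cost variation $\epsilon$).** For every state-action pair and every time $j$, the values $V^c_j(s')$ of the possible successors $s'$ lie in an interval of length $\epsilon$.

**Theorem 1.** *Under Assumptions 1 and 2, with $\lambda_n=\frac\epsilon2\sqrt{n+\ln n}$,*

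$$V^{\pi,c}_t(s)\le b+\mathbb E|x+\lambda_nG|\le\max\{v,b\}+\epsilon\sqrt{\frac{n+\ln n}{2\pi}}.$$

*Moreover, for every nondecreasing convex $\varphi:[0,\infty)\to\mathbb R$,*

$$\mathbb E\varphi\big((C-b)^+\big)\le\mathbb E\varphi\big(|x+\lambda_{n+1}G|\big).$$

The proof is in Appendix A. The theorem strictly improves (1) whenever $\epsilon>0$. Its second part controls individual episodes. For example, an exponential $\varphi$ shows that $C$ exceeds $\max\{v,b\}$ by $r>0$ with probability at most $2\exp(-r^2/(2\lambda_{n+1}^2))$.

Chemingui et al. impose Assumption 2 to exclude rare transitions to states of enormous cost. The next assumption permits them.

**Assumption 3 (optimal-cost variance $\sigma^2$).** For every state-action pair and every time $j$, the variance of $V^c_j(s')$ over the random successor $s'$ is at most $\sigma^2$.

Assumption 2 implies Assumption 3 with $\sigma=\epsilon/2$, whereas $\epsilon$ cannot be bounded in terms of $\sigma$.

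Let $D(w)=e^{-w^2}\int_0^we^{y^2}dy$ be Dawson's integral, and let $\gamma=0.9241\ldots$ be its maximizer. Define $f(y)=\gamma$ for $y\le0$, and

$$f\Big(w+\frac{D(w)}{D'(w)}\Big)=\gamma\Big(1+\frac{2D(w)^2}{D'(w)}\Big),\qquad0\le w<\gamma.\tag{4}$$

Appendix B shows that this defines $f$ on all of $\mathbb R$. Put $u(\theta,y)=\sqrt\theta\,f(y/\sqrt\theta)$ for $\theta>0$, and $u(0,y)=y^+$.

**Theorem 2.** *Under Assumptions 1 and 3,*

$$V^{\pi,c}_t(s)\le b+u\big((n-1)\sigma^2,x\big)\le\max\{v,b\}+\gamma\sigma\sqrt{n-1}.$$

*More generally, under Assumption 1 alone, $(n-1)\sigma^2$ may be replaced by any constant that almost surely bounds $\sum_{k<n-1}\operatorname{Var}(\xi_{k+1}\mid\mathcal F_k)$.*

The proof, in Appendix B, also gives a statement about martingales.

**Corollary 1.** *Let $M$ be a martingale with $M_0=0$ and $\sum_{k<m}\operatorname{Var}(M_{k+1}\mid\mathcal F_k)\le\theta$ almost surely. Then*

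$$\mathbb E\max_{0\le k\le m}M_k\le\gamma\sqrt\theta.$$

*No smaller constant works for all $m$.*

## 6 Worst-Case Instances and Results

In this section $t=0$, $T=n$ and $b=\kappa$.

**Theorem 3.** *For every $n\ge1$, in each case below, there is a finite two-action MDP with $V^c_0(s)=v$ on which CAPS with $\{\pi^r,\pi^c\}$ and exact Q-functions behaves as stated.*

*(a) Let $\epsilon>0$, $\kappa\ge\epsilon/2$ and $v\ge0$. The MDP satisfies Assumption 2, and*

$$V^{\pi,c}_0(s)\ge\kappa+\mathbb E|x+\lambda_nG|-\tfrac32\epsilon,$$

$$\mathbb E\varphi\big((C-\kappa)^+\big)\ge\mathbb E\varphi\big(|x+\lambda_{n+1}G|\big)-\tfrac32\epsilon$$

*for all nondecreasing $1$-Lipschitz $\varphi$. If $v\le\kappa$, then also*

$$V^{\pi,c}_0(s)\ge\kappa+\epsilon\sqrt{\frac{n-1}{2\pi}}-\frac\epsilon4.$$

*(b) Let $\sigma>0$ and $y\in\mathbb R$, let $\kappa$ be sufficiently large in terms of $n,\sigma,y$, and let $v=\kappa+y$. The MDP satisfies Assumption 3, and*

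$$V^{\pi,c}_0(s)\ge\kappa+u\big((n-1)\sigma^2,x\big)-92\sigma.$$

*For $y\le0$ the right side is $\kappa+\gamma\sigma\sqrt{n-1}-92\sigma$.*

*(c) Let $\epsilon,\kappa>0$ and $0\le v\le\kappa$. The MDP satisfies Assumption 2, and*

$$V^{\pi,c}_0(s)\ge\kappa+\tfrac19\min\{(n-1)\kappa,\ \epsilon\sqrt{n-1}\}.$$

The proof is in Appendix C.

**Comparison with the earlier bound.** For a feasible budget $\kappa\ge\epsilon/2$, Theorems 1 and 3(a) differ by less than $0.65\epsilon$ at every horizon, and the difference tends to $\epsilon/4$. The table gives the overshoot in units of $\epsilon$.

| $n$ | Bound (1) | Theorem 1 (upper) | Theorem 3(a) (lower) |
|---|---|---|---|
| 10 | 10 | 1.40 | 0.94 |
| 100 | 100 | 4.09 | 3.71 |
| 1000 | 1000 | 12.66 | 12.35 |

**Effect of rare transitions.** With $\sigma=\epsilon/2$, the leading term of Theorem 1 is $\sqrt{2/\pi}\,\sigma\sqrt n\approx0.798\,\sigma\sqrt n$. Allowing arbitrary jumps under the same variance bound raises the worst case by only about 16%.

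**Effect of the budget.** Combine part (c), inequality (3), and Theorem 2 with $\sigma=\epsilon/2$. For every feasible budget, the worst-case overshoot under Assumption 2 is within a factor $9$ of $\min\{(n-1)\kappa,\epsilon\sqrt{n-1}\}$.

## 7 Summary and Future Work

The worst-case overshoot of an admissible switching rule grows as the square root of the horizon. We found its exact leading constant under a range bound and under a variance bound, with additive errors independent of the horizon. We have not optimized those additive errors. The sharpness of $\gamma$ uses budgets that grow with $n$, and we leave open the best constant under Assumption 3 for a fixed budget.

## References

- Bardet, J.-B.; Gozlan, N.; Malrieu, F.; and Zitt, P.-A. 2018. Functional inequalities for Gaussian convolutions of compactly supported measures: explicit bounds and dimension dependence. *Bernoulli* 24. arXiv:1507.02389.
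- Brahmanage, J.; and Kumar, A. 2026. Beyond hard constraints: budget-conditioned reachability for safe offline reinforcement learning. arXiv:2603.22292.
- Chemingui, Y.; Deshwal, A.; Wei, H.; Fern, A.; and Doppa, J. R. 2025. Constraint-adaptive policy switching for offline safe reinforcement learning. *AAAI*. arXiv:2412.18946.
- Dubins, L. E.; and Schwarz, G. 1988. A sharp inequality for sub-martingales and stopping-times. *Astérisque* 157–158: 129–145.
- Émery, M. 1989. On the Azéma martingales. *Séminaire de Probabilités XXIII*.
- Goldstein, L. 2010. Bounds on the constant in the mean central limit theorem. *Annals of Probability* 38.
- Hamel-De le Court, E.; et al. 2025. ProSh: probabilistic shielding for model-free reinforcement learning. arXiv:2510.15720.
- Hargé, G. 2004. A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. *Probability Theory and Related Fields* 130.
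- Harvey, N.; Liaw, C.; Perkins, E.; and Randhawa, S. 2020. Optimal anytime regret for two experts. *FOCS*.
- Karlin, S.; and Novikoff, A. 1963. Generalized convex inequalities. *Pacific Journal of Mathematics* 13.
- Kwon, M.; Moeini, A.; Zhang, S.; and Feng, L. 2026. Latent Q-barrier shielding for safe in-context reinforcement learning. arXiv:2605.25267.
- Lindley, D. V. 1952. The theory of queues with a single server. *Proceedings of the Cambridge Philosophical Society* 48.
- Osękowski, A. 2012. *Sharp Martingale and Semimartingale Inequalities*. Birkhäuser.
- Scarf, H. 1958. A min-max solution of an inventory problem. In *Studies in the Mathematical Theory of Inventory and Production*.

## Appendix A: Proof of Theorem 1 for Bounded Variation

If $\epsilon=0$, then (2) gives $Z_k\le x$ and the theorem follows. Otherwise rescale costs so that $\epsilon=2$.

Write $U\preceq U'$ if $\mathbb E\Phi(U)\le\mathbb E\Phi(U')$ for every convex Lipschitz $\Phi$. For centered variables, this is equivalent to $\mathbb E(U-y)^+\le\mathbb E(U'-y)^+$ for all $y$. Define

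$$\tau_0=0,\qquad\tau_1=2,\qquad\tau_{j+1}=\frac{\tau_j^2}{\tau_j-1}\quad(j\ge1).$$

**Lemma 2.** *Let $\xi$ be centered and supported in an interval of length $2$. Then $\xi+\sqrt{\tau_j}\,G\preceq\sqrt{\tau_{j+1}}\,G$ for all $j\ge0$. Also, $\tau_{n-1}\le n+\ln n$ for all $n\ge1$.*

**Proof.** *The case $j=0$.* Let the interval be $[\ell-2,\ell]$, where $0\le\ell\le2$. For $0\le y\le2$, bounding a convex function by its chord gives

$$\mathbb E(\xi-y)^+\le\tfrac12(\ell-y)^+(2-\ell)\le\tfrac18(2-y)^2.$$

Let $\Delta(y)=\mathbb E(\sqrt2G-y)^+-(2-y)^2/8$. Then $\Delta'(0)=0$, and $\Delta''$ decreases on $[0,2]$. So once $\Delta'$ is negative it stays negative, and $\Delta$ attains its minimum at an endpoint. Both $\Delta(0)=\pi^{-1/2}-\frac12$ and $\Delta(2)$ are positive. This proves the comparison for $0\le y\le2$. It is trivial for $y>2$. For $y<0$, apply it to $-\xi$ and use $\mathbb E(\xi-y)^+=-y+\mathbb E(y-\xi)^+$.

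*The case $j\ge1$.* Put $\tau=\tau_j>1$. Let $p$ and $q$ be the densities of $\xi+\sqrt\tau G$ and $\sqrt{\tau_{j+1}}G$. As in Bardet et al. (2018),

$$(\ln p)''(y)=-\frac1\tau+\frac{\operatorname{Var}(\xi\mid\xi+\sqrt\tau G=y)}{\tau^2}\le-\frac1\tau+\frac1{\tau^2}=(\ln q)''(y).$$

Here we used that a variable confined to an interval of length $2$ has variance at most $1$. So $\ln(p/q)$ is concave, and $I=\{p>q\}$ is an interval.

If $I$ is empty, then $p=q$. It is not the whole line, because both densities have mass one. It is not a half-line with endpoint $y_0$, because that would give $\int(y-y_0)(p-q)\,dy\ne0$ although the means agree. In the remaining case $I$ is bounded. Let $L$ be the affine function that agrees with the convex function $\Phi$ at the endpoints of $I$. Then $(\Phi-L)(p-q)\le0$ everywhere and $\int L\,(p-q)=0$. Hence $\int\Phi p\le\int\Phi q$.

*The growth bound.* The values $\tau_0,\dots,\tau_4$ are $0,2,4,\frac{16}3,\frac{256}{39}$, which settles $n\le5$. The map $\tau\mapsto\tau+1+\frac1{\tau-1}$ increases on $[2,\infty)$. For $n\ge5$ we have $\ln n\ge\frac32$, so by induction

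$$\tau_n\le n+\ln n+1+\frac1{n+1/2}\le n+1+\ln(n+1).\qquad\square$$

**Proof of Theorem 1.** By monotone approximation we may assume that $\varphi$ is Lipschitz. Set $F_j(y)=\mathbb E\varphi(|y+\sqrt{\tau_j}G|)$. This function is even and convex, so it is nondecreasing in $|y|$. Fix $m\le n$. We show by backward induction on $k$ that

$$\mathbb E\varphi(Z_m)\le\mathbb EF_{m-k}(Z_k).$$

*Base Case ($k=m$):* Equality holds because $\tau_0=0$.

*Inductive Step:* Let $j=m-k-1$. By (2), $0\le Z_{k+1}\le|Z_k+\xi_{k+1}|$. Assumption 2 lets us apply Lemma 2 to the conditional law of $\xi_{k+1}$, so

$$\mathbb E[F_j(Z_{k+1})\mid\mathcal F_k]\le\mathbb E[F_j(Z_k+\xi_{k+1})\mid\mathcal F_k]\le F_{j+1}(Z_k).$$

This completes the induction.

Now take $k=0$. Since $\tau_m\le\lambda_{m+1}^2$, Jensen's inequality gives

$$\mathbb E\varphi(Z_m)\le F_m(x)\le\mathbb E\varphi(|x+\lambda_{m+1}G|).$$

The choice $m=n$ proves the second assertion. For the first, take $m=n-1$ and $\varphi(y)=y$, and use (3) and $\mathbb E|G|=\sqrt{2/\pi}$. $\square$

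## Appendix B: Proof of Theorem 2 for Bounded Variance

### B.1 The Special Function

Dawson's integral satisfies $D'=1-2wD$ and $D''=-2(D+wD')$. Every positive critical point is therefore a strict local maximum, so $\gamma$ is the only one. It follows that $0<D'\le1$ and $D''<0$ on $(0,\gamma)$, and that $2\gamma D(\gamma)=1$.

On $[0,\gamma)$ put $R=D/D'$ and $z=w+R$. Then

$$\frac{dR}{dw}=1+2Rz,\qquad\frac{dz}{dw}=2+2Rz.$$

Hence $R\ge w$, so $R\ge z/2$. Also $R\to\infty$ as $w\to\gamma$. Thus $w\mapsto z$ is an increasing bijection onto $[0,\infty)$, and (4) defines $f(z)=\gamma(1+2DR)$ there.

Regard the following as functions of $z\ge0$:

$$h(z)=R-w,\qquad\psi(z)=\tfrac\gamma2D'(w).$$

Set $\psi=\gamma/2$ on the negative axis. Since $\frac{d}{dw}(DR)=D\,\frac{dz}{dw}$, we have $f'(z)=2\gamma D(w)$. So $f$ is continuously differentiable on $\mathbb R$, with $0\le f'\le1$ and $f'(z)\to1$ as $z\to\infty$. Substitution gives $f(y)-yf'(y)=2\psi(y)$ for all real $y$. Therefore

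$$\partial_\theta u(\theta,y)=\theta^{-1/2}\,\psi(y/\sqrt\theta)>0.\tag{5}$$

The same identity shows that $f(y)/y$ decreases on $(0,\infty)$, and its limit is $1$. Together with $0\le f'\le1$, this gives

$$y^+\le u(\theta,y)\le y^++\gamma\sqrt\theta.\tag{6}$$

Note also that $u$ is nondecreasing in $y$ and that $u(\theta,y)=u(\theta,y^+)$.

For the lower bound we record two estimates. For $z>0$, using $R\ge z/2$ and $\psi\le\frac12$,

$$0\le-\psi'(z)=\frac{z\,\psi(z)}{1+Rz}\le\frac z{2+z^2},\qquad h'(z)=\frac{Rz}{1+Rz}\ge\frac{z^2}{2+z^2}.\tag{7}$$

**Lemma 3.** *For all $z\ge0$ and $y\in\mathbb R$,*

$$f(y)\le\gamma+\psi(z)\,(y+h(z))^2,\tag{8}$$

*with equality at $y=z$ and at $y=-h(z)$. Moreover, for $\theta>0$ and all real $y,y'$,*

$$u(\theta,y')\le u(\theta,y)+\partial_yu(\theta,y)\,(y'-y)+\partial_\theta u(\theta,y)\,(y'-y)^2.\tag{9}$$

**Proof.** Let $g=\sqrt{f-\gamma}$ on $[0,\infty)$. From $g^2=2\gamma DR$ and $f'=2\gamma D$ we obtain

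$$g'(z)^2=\psi(z),\qquad g(z)=2R\,g'(z).$$

Since $\psi$ decreases, $g$ is concave. Its tangent at $z$ is $g'(z)(y-z+2R)=g'(z)(y+h(z))$. Squaring the tangent bound gives (8) for $y\ge0$, with equality at $z$. For $y\le0$ we have $f(y)=\gamma$, so (8) holds, with equality at $-h(z)$.

By scaling, it suffices to prove (9) for $\theta=1$. If $y\ge0$, the quadratic in (8) with $z=y$ touches $f$ at $y$ and has leading coefficient $\psi(y)$. It is therefore the right side of (9). If $y<0$, then (8) with $z=0$ gives

$$f(y')=f\big((y')^+\big)\le\gamma+\tfrac\gamma2\big((y')^+\big)^2\le\gamma+\tfrac\gamma2(y'-y)^2,$$

which is (9). $\square$

### B.2 One Transition

In Lemmas 4 and 6, $x$ denotes an arbitrary nonnegative number.

**Lemma 4.** *Let $\theta,\rho,x\ge0$, and let $\xi$ be centered with variance at most $\rho$. Then $\mathbb Eu(\theta,x+\xi)\le u(\theta+\rho,x)$.*

**Proof.** The case $\rho=0$ is trivial, and the case $\theta=0$ follows by a limit from (6). So let $\theta,\rho>0$.

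*Reduction to two atoms.* By the intermediate value theorem, there is $z>x/\sqrt\theta$ such that the numbers

$$\alpha=\sqrt\theta\,z-x,\qquad\eta=\sqrt\theta\,h(z),\qquad\beta=x+\eta$$

satisfy $\alpha\beta=\rho$. Let $\xi^*$ equal $\alpha$ with probability $\beta/(\alpha+\beta)$, and $-\beta$ otherwise. It is centered and has variance $\rho$.

By (8), the quadratic $q(y)=\gamma\sqrt\theta+\theta^{-1/2}\psi(z)(y+\eta)^2$ lies above $u(\theta,\cdot)$ and equals it at both values of $x+\xi^*$. Hence

$$\mathbb Eu(\theta,x+\xi)\le q(x)+\rho\,\theta^{-1/2}\psi(z)=\mathbb Eu(\theta,x+\xi^*).\tag{10}$$

*Moving the atoms inward.* For $0\le r<\min\{\alpha,\beta\}$, define

$$y_1=x+\alpha-r,\qquad y_2=x-\beta+r,\qquad L=y_1-y_2,$$

$$p=\frac{\beta-r}L,\qquad\theta_r=\theta+\rho-(\alpha-r)(\beta-r),$$

$$H(r)=p\,u(\theta_r,y_1)+(1-p)\,u(\theta_r,y_2).$$

Then $d\theta_r/dr=L$ and $dp/dr=(2p-1)/L$. Let a subscript $i$ denote evaluation at $(\theta_r,y_i)$. Differentiating gives

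$$H'(r)=\frac pL\Big[u_1-L\,\partial_yu_1+L^2\partial_\theta u_1-u_2\Big]+\frac{1-p}L\Big[u_2+L\,\partial_yu_2+L^2\partial_\theta u_2-u_1\Big].$$

Both brackets are nonnegative by (9), so $H$ is nondecreasing.

At $r=0$, $H$ equals the right side of (10). As $r\to\min\{\alpha,\beta\}$, the two-point law keeps mean $x$, its variance tends to $0$, and $\theta_r\to\theta+\rho$. Since $u$ is continuous and $1$-Lipschitz in $y$, we get $H(r)\to u(\theta+\rho,x)$. $\square$

### B.3 Completing the Proof

Let $Z$ be any adapted process satisfying (2) with conditionally centered noise and constant $Z_0$. Suppose that the numbers $\rho_k=\operatorname{Var}(\xi_{k+1}\mid\mathcal F_k)$ satisfy $\sum_{k<m}\rho_k\le\theta$ almost surely. Put $\theta_k=\theta-\sum_{j<k}\rho_j$.

For $k<m$, the variable $\theta_{k+1}$ is nonnegative and $\mathcal F_k$-measurable. By (2) and Lemma 4,

$$\mathbb E[u(\theta_{k+1},Z_{k+1})\mid\mathcal F_k]\le\mathbb E[u(\theta_{k+1},Z_k+\xi_{k+1})\mid\mathcal F_k]\le u(\theta_k,Z_k).$$

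Iterating and using (6) gives

$$\mathbb EZ_m\le u(\theta,Z_0)\le Z_0+\gamma\sqrt\theta.\tag{11}$$

With $m=n-1$, inequalities (3) and (11) prove Theorem 2. $\square$

For Corollary 1, take $Z_k=\max_{j\le k}M_j-M_k$ and $\xi_{k+1}=M_k-M_{k+1}$. Then $Z_0=0$, $Z_{k+1}=(Z_k+\xi_{k+1})^+$, and $\mathbb EZ_m=\mathbb E\max_{k\le m}M_k$. So (11) gives the inequality. Sharpness is proved in Section C.3.

## Appendix C: Proof of Theorem 3 for Worst-Case Instances

### C.1 Realizing a Reflected Martingale

Choose a finitely supported centered law $\nu_k(z)$ for each $0\le k<n$ and $z\ge0$. We build an MDP with actions *hold* and *spend*. From a state $(k,y)$ with $k<n$, the transitions are as follows.

- If $y<0$, *hold* leads to $(k+1,y)$.
- In all other cases, the successor is $(k+1,y^++\xi)$ with $\xi\sim\nu_k(y^+)$.

Keep only the finitely many states reachable from $s=(0,v-\kappa)$. A state $(n,y)$ costs $\kappa+y$ and leads to an absorbing sink. All other states cost nothing. The reward is $1$ for *spend* and $0$ for *hold*.

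**Lemma 5.** *Suppose that $\kappa+y\ge0$ at every state $(k,y)$. Then costs are nonnegative and $V^c_0(s)=v$. For every state, action and time $j$, the centered law of $V^c_j(s')$ is either some $\nu_k(z)$ or a point mass. Under CAPS,*

$$X_{k+1}=Z_k+\xi_{k+1},\qquad\xi_{k+1}\sim\nu_k(Z_k),\qquad V^{\pi,c}_0(s)=\kappa+\mathbb EZ_{n-1}.$$

**Proof.** The second coordinate of the successor has mean $y$ under *hold* and $y^+$ under *spend*. Backward induction gives $V^c_j(k,y)=\kappa+y$ for $j\le k$. For $j>k$, the last layer cannot be reached in time, so $V^c_j(k,y)=0$. This proves the claims about values, and shows that $X_k$ is the second coordinate of $s_k$.

Always holding is cost-optimal, and always spending is reward-optimal. The reward Q-function strictly prefers *spend*. At a state $(k,y)$ with $k<n$ and $y<0$, no cost has been incurred yet, and the cost Q-value of *spend* is $\kappa$. So CAPS spends. When $y\ge0$, the two actions have the same transitions. This gives the recursion, and hence $\mathbb EX_n=\mathbb EZ_{n-1}$. $\square$

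### C.2 Part (a)

Rescale so that $\epsilon=2$, and let every $\nu_k(z)$ be uniform on $\{-1,1\}$. Lemma 5 applies because $\kappa\ge1$ and $v\ge0$.

Let $Z'$ follow $Z'_{k+1}=(Z'_k+\xi_{k+1})^+$ from $Z'_0=\lfloor x\rfloor$, so that $Z'_k\le Z_k$. Let $W$ be a simple random walk started at $0$. The chains $Z'_k+\frac12$ and $|\lfloor x\rfloor+\frac12+W_k|$ have the same initial value and the same transition probabilities.

We use the following case of Goldstein (2010): $|\mathbb E\Phi(W_m)-\mathbb E\Phi(\sqrt mG)|\le1$ for every $1$-Lipschitz $\Phi$. Also $0\le\lambda_{m+1}-\sqrt m\le1$, because $\ln(1+m)\le2\sqrt m$. For nondecreasing $1$-Lipschitz $\varphi$ it follows that

$$\mathbb E\varphi(Z_m)\ge\mathbb E\varphi(|x+W_m|)-1\ge\mathbb E\varphi(|x+\sqrt mG|)-2\ge\mathbb E\varphi(|x+\lambda_{m+1}G|)-3.$$

Taking $m=n-1$ and $m=n$ proves the first two claims.

Now let $x=0$, so that $\mathbb EZ_m=\mathbb E|W_m+\frac12|-\frac12$. Put $p_j=\binom{2j}j4^{-j}$. The standard identity $\mathbb E|W_{2j-1}|=\mathbb E|W_{2j}|=2jp_j$ and symmetry give

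$$\mathbb E|W_{2j-1}+\tfrac12|=2jp_j,\qquad\mathbb E|W_{2j}+\tfrac12|=(2j+\tfrac12)p_j.$$

Wallis' inequality $p_j\ge(\pi(j+\frac12))^{-1/2}$ shows in both cases that $\mathbb E|W_m+\frac12|\ge\sqrt{2m/\pi}$. Taking $m=n-1$ and multiplying by $\epsilon/2$ proves the last claim. $\square$

### C.3 Part (b)

Rescale so that $\sigma=1$. We first show that the two-point law in Lemma 4 nearly attains equality.

**Lemma 6.** *Let $\theta\ge1$, $x\ge0$ and $\rho=1$. Let $\xi^*$ be as in the proof of Lemma 4, and put $d=\mathbb E(x+\xi^*)^-$. Then*

$$u(\theta+1,x)-\mathbb Eu(\theta,x+\xi^*)\le2\theta^{-7/6}+11\,\theta^{-2/3}d.$$

**Proof.** Call the left side $\Lambda$. By (5) and the monotonicity of $\psi$,

$$u(\theta+1,x)\le u(\theta,x)+\theta^{-1/2}\psi\big(x/\sqrt{\theta+1}\big).$$

Combine this with the equality in (10) and with $q(x)\ge u(\theta,x)$ to get

$$\Lambda\le\theta^{-1/2}\Big[\psi\Big(\frac x{\sqrt{\theta+1}}\Big)-\psi\Big(\frac{x+\alpha}{\sqrt\theta}\Big)\Big].$$

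By (7), $-\psi'(y)\le\min\{1/y,\,y/2\}$. Use the first bound below $x/\sqrt\theta$ and the second above it. Since $x\alpha\le\alpha\beta=1$, we obtain

$$\Lambda\le\theta^{-1/2}\Big[\frac1{2\theta}+\frac{2x\alpha+\alpha^2}{4\theta}\Big]\le\theta^{-3/2}\Big(1+\frac{\alpha^2}4\Big).\tag{12}$$

If $\alpha\le\theta^{1/6}$, this is at most $2\theta^{-7/6}$.

Suppose instead that $\alpha>\theta^{1/6}$. Integrating (7) gives $h(z)\ge z^3/(3(2+z^2))$, so

$$\eta\ge\sqrt\theta\,h(\alpha/\sqrt\theta)\ge\frac{\alpha^3}{3(2\theta+\alpha^2)}.$$

Since $\alpha\eta\le\alpha\beta=1$, we get $\alpha^4\le6\theta+3\alpha^2$. This forces $\alpha^2\le5\theta$, and hence $\eta\ge\alpha^3/(21\theta)$.

Because $\alpha>1>\beta$, the variable $x+\xi^*$ equals $-\eta$ with probability at least $\frac12$. So

$$d\ge\frac{\alpha^3}{42\,\theta}\ge\frac{\alpha^2}{42\,\theta^{5/6}}.$$

Substituting this bound on $\alpha^2$ into (12) proves the lemma. $\square$

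Let $m=n-1$. For $k<m$, let $\nu_k(z)$ be the law of $\xi^*$ with $\theta=m-k$, $\rho=1$ and starting point $z$. Let $\nu_m(z)$ be the point mass at $0$. The resulting finite state set depends only on $n$ and $v-\kappa$, so Lemma 5 applies for all large $\kappa$. Assumption 3 then holds.

For $1\le j\le m$, put

$$d_j=\mathbb EX_{m-j+1}^-=\mathbb EZ_{m-j+1}-\mathbb EZ_{m-j}.$$

Lemma 6 gives

$$\mathbb Eu(j+1,Z_{m-j})-\mathbb Eu(j,Z_{m-j+1})\le2j^{-7/6}+11j^{-2/3}d_j.\tag{13}$$

Applying (11) conditionally to the last $j$ of these steps gives $d_1+\dots+d_j=\mathbb EZ_m-\mathbb EZ_{m-j}\le\sqrt j$. The weights $j^{-2/3}$ decrease, so summation by parts yields

$$\sum_{j\le m}j^{-2/3}d_j\le\sum_{j\le m}j^{-2/3}\big(\sqrt j-\sqrt{j-1}\big)\le\sum_{j\ge1}j^{-7/6}\le7.$$

Summing (13) now gives $u(m+1,x)-\mathbb Eu(1,Z_m)\le91$. By (5) and (6),

$$\mathbb EZ_m\ge u(m,x)-92.$$

Together with Lemma 5, this proves part (b). $\square$

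For sharpness in Corollary 1, take $x=0$ and $M_k=-(\xi_1+\dots+\xi_k)$. The conditional variances sum to $m$, and $\mathbb E\max_{k\le m}M_k=\mathbb EZ_m\ge\gamma\sqrt m-92$.

### C.4 Part (c)

Rescale so that $\epsilon=2$. The case $n=1$ is immediate from Lemma 5, so let $m=n-1\ge1$. Put $\kappa'=\min\{\kappa,1\}$ and $p=\kappa'/(1+\kappa')$. Let $\nu_k(0)$ put mass $p$ on $1$ and mass $1-p$ on $-\kappa'$. For $z>0$, let $\nu_k(z)$ be uniform on $\{-1,1\}$. Then $Z$ is integer-valued, Lemma 5 applies, and Assumption 2 holds.

Let $N$ be the expected number of times $k<m$ with $Z_k=0$, and let $\mu=\mathbb EZ_m$. The sequence $\mathbb EZ_k$ is nondecreasing and starts at $0$. Summing the one-step changes of the first three moments gives

$$\mu=pN,\qquad\mathbb EZ_m^2=m-N+\mu,\qquad\mathbb EZ_m^3=3\sum_{k<m}\mathbb EZ_k+\mu\le3m\mu.$$

By the Cauchy–Schwarz inequality,

$$m-\mu/p\le\mathbb EZ_m^2\le\sqrt{\mu\,\mathbb EZ_m^3}\le\sqrt{3m}\,\mu.$$

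Since $1/p\le2+1/\kappa$, we conclude that

$$\mu\ge\frac m{4\sqrt m+1/\kappa}\ge\frac19\min\{m\kappa,\ 2\sqrt m\}.\qquad\square$$

## Appendix D: Discussion on Assumptions

**Estimated critics.** Suppose that CAPS uses an estimate within $\delta$ of $Q^c$ uniformly, and that its candidates include a minimizer of that estimate. Then Assumption 1 holds with $2\delta$ added to its right side. The process $\tilde X_k=X_k-2k\delta$ satisfies $\tilde X_{k+1}\le\tilde X_k^++\xi_{k+1}$. So Theorems 1 and 2 hold with $C-2n\delta$ in place of $C$.

**Weaker moments.** A moment bound of order $p\in[1,2)$ cannot replace Assumption 3. For $n\ge2$, let $\ell=(n/2)^{1/p}$. Let $\nu_k(0)$ put mass $1/n$ on $\ell$ and the rest on $-\ell/(n-1)$, and let $\nu_k(z)$ be the point mass at $0$ for $z>0$. These laws have $p$-th absolute moment at most $1$. Yet Lemma 5, with $v=\kappa\ge\ell/(n-1)$, gives overshoot $\ell\,(1-(1-1/n)^{n-1})\ge\ell/2$, which has order $n^{1/p}$.

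**Small MDPs.** The square-root overshoot needs neither many states nor large terminal costs. Take four states, identified with their costs $0,\epsilon/2,\epsilon,3\epsilon/2$. Let *hold* move uniformly to $\{0,\epsilon\}$ and *spend* move uniformly to $\{\epsilon/2,3\epsilon/2\}$, with rewards as in Section C.1. Start at state $0$ with $\kappa=n\epsilon/2$. Then CAPS spends exactly when $X_k=-\epsilon/2$, so $X_{k+1}=X_k^+\pm\epsilon/2$. By Section C.2, its overshoot is at least $\epsilon\sqrt{(n-1)/(2\pi)}-\epsilon/4$.
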